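# Computational Limits of Learning Supervised Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods recover the parameters of supervised latent Dirichlet allocation (sLDA) in polynomial time when the topic matrix is well conditioned. This leaves open whether one can then predict well, and whether conditioning is needed merely to learn the distribution of documents. We give negative results on both, assuming that random subset sum is exponentially hard. First, there are sLDA models with anchor words and prior $\alpha_i=1/k$ in which the Bayes predictor explains almost all of the response variance. Every polynomial-time predictor explains almost none of it, even when given the true parameters. Second, for every unbounded Dirichlet concentration $\alpha_0$, no polynomial-time algorithm learns LDA with arbitrary topics, even if it may output any samplable bag-of-words model. Deciding which of two given LDA models produced a corpus takes polynomial time exactly when $\alpha_0$ is bounded. All documents in these results are drawn from the model.

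## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes a document as a random mixture of topics. Supervised LDA [2] adds a response, such as a rating, that depends linearly on the mixture. Its purpose is to predict that response for new documents.

Building on the spectral algorithm for LDA [3], Ren, Wang and Zhu [4] recovered the parameters of sLDA with provable guarantees. Two questions lie outside their analysis. At test time they infer the mixture by Gibbs sampling, without a guarantee. Can the Bayes risk be attained efficiently? Their bounds also depend on the least singular value of the topic matrix. Parameter recovery needs some such condition, but polynomially many documents always suffice statistically to learn the distribution of documents. Can that be done efficiently?

In this paper we prove lower bounds for both problems under one cryptographic assumption.

- **Prediction (Theorem 1).** No polynomial-time predictor is appreciably better than a constant, although the document almost determines the response. This holds for the prior $\alpha_i=1/k$ of [4], with documents of polylogarithmic length and a least singular value of $1/\mathrm{polylog}(k)$.
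- **Learning (Theorem 2).** With arbitrary topics, learning and even comparing two given models require time $k^{\Omega(\log\alpha_0)}$.

Two algorithms complement these bounds. They show that bounded concentration is the exact boundary for model comparison, and that one of our prediction bounds has the optimal order of exponent.

Section 2 discusses earlier work and Section 3 gives the background. Sections 4 and 5 present the lower bounds, and Section 6 presents the algorithms. Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

Efficient algorithms for topic models typically use linear independence [3, 4, 10] or anchor words [5]. Without these, statistical rates are known [8, 9], but they do not come with polynomial-time algorithms. For a single document, Arora et al. [6] estimate the mixture once the document is long relative to an $\ell_1$ condition number of the topics.

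The closest lower bounds concern worst-case data. Sontag and Roy [7] prove NP-hardness of inference for adversarial documents. Arora, Ge and Moitra [5] prove NP-hardness of maximum likelihood for adversarial corpora. Neither result applies to data drawn from the model. Average-case hardness is known for other models, including hidden Markov models [12], Gaussian mixtures [13] and sparse regression [14]; see also [11]. We know of no published counterpart of Theorem 1 or Theorem 2.

Several ingredients of our proof are borrowed:

- Combining many weak puzzles follows Yao [16], and passing from distinguishing to inverting uses Goldreich and Levin [17].
- Hiding an instance in the fractional parts of Gaussians is a lattice technique [13, 18].
- Splitting a subset sum into digits is standard [19], as is the second-moment change of measure for search problems [20].
- Proposition 5 uses the correspondence between LDA and single-topic mixtures [9, 24].

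## 3 Preliminaries

### 3.1 Supervised LDA

There are $k$ topics $\mu_i$, each a distribution on $V$ words, forming the columns of a matrix $O$. A document draws $h\sim\mathrm{Dir}(\alpha)$ and then $M$ independent words from $Oh$. Its response is $y=\eta^\top h$ plus independent noise. The *risk* of a predictor $\hat y$ is $\mathbb E(\hat y-y)^2$, so it excludes the noise. We write $\alpha_0=\sum_i\alpha_i$.

Our lower bounds use $\alpha_i=\alpha_0/k$ and the following representation [23]. Let the *atoms* $\gamma_a$ form a Poisson process with intensity $\alpha_0e^{-\gamma}d\gamma/\gamma$. Put $\Gamma=\sum_a\gamma_a\sim\mathrm{Gamma}(\alpha_0)$ and $w_a=\gamma_a/\Gamma$. Give each atom an independent uniform topic. Then $h_i$ is the total weight $w_a$ of the atoms with topic $i$.

A size-biased weight has law $\mathrm{Beta}(1,\alpha_0)$, and draws from the weights are partitioned by the Chinese restaurant process. In particular,
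$$\mathbb E\sum_aw_a^2=\frac1{\alpha_0+1},\qquad \mathbb E\Big(\sum_aw_a^2\Big)^2\le\frac2{(\alpha_0+1)^2}.\tag{1}$$

### 3.2 Random subset sum

**Assumption 1.** There is $\delta>0$ such that the following holds for all large $m$. Draw $a_1,\dots,a_m\in\mathbb Z_{2^m}$ and $v\in\{0,1\}^m$ uniformly. No circuit of size $2^{\delta m}$ recovers $v$ from $(a,\sum_iv_ia_i\bmod 2^m)$ with probability $2^{-\delta m}$.

This is exponential one-wayness of subset sum at density one [21]. Known algorithms take exponential time, for example about $2^{0.283m}$ in [22].

We use the Goldreich–Levin theorem [17] in the following form. Let $\Psi$ be a randomized function from $\{0,1\}^m$ to the complex unit disc. With $\mathrm{poly}(m/\rho)$ time and queries, one can list $O(\rho^{-2})$ strings. With probability at least $1/2$, the list contains every $v$ with $|\mathbb E_\beta\Psi(\beta)(-1)^{\langle\beta,v\rangle}|\ge\rho$.

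### 3.3 Notations

The symbol $\log$ has base two. Throughout, $K$ bounds the number of topics and words, and $L$ bounds the document length. Asymptotics are as $K\to\infty$. The constants $c$ (small) and $C$ (large) depend only on $\delta$.

Algorithms are randomized circuits, so our lower bounds also cover ordinary algorithms. Real numbers are kept to $\mathrm{poly}(K)$ bits, and we omit the exponentially small rounding errors.

## 4 Hardness of Prediction

### 4.1 Locks and carriers

It is natural to let each atom carry a secret label and let the document reveal a weighted sum of the labels. The Dirichlet prior obstructs this. Its small weights are spread evenly on a logarithmic scale, like the power allocation that makes superposition codes easy to decode [15]. When the labels are determined at all, they can typically be peeled off one at a time.

We use rare fluctuations instead. Some topics are divided among many small *locks*. Occasionally a lock receives $n$ atoms of similar scale, and decoding it is then a subset sum problem. A lock too full to be decodable even in principle is much rarer. We choose the number of locks so that the first event occurs somewhere and the second nowhere. The remaining topics, the *carriers*, write the response into one coordinate, where it is masked by a sum over all the locks.

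### 4.2 The model

Assume $(\log K)^C\le L\le K$ and $1\le\alpha_0\le L^c$. Fix an integer $\ell\ge100$, large in terms of $\delta$. Put $u=\lfloor\log L/(20\ell)\rfloor$ and $U=2^u$. Let $t$ be the largest multiple of $\ell u$ that is at most $\frac12\log K$.

The integer $n\le u$ is a multiple of $\ell$, chosen later. It always exceeds a large constant depending on $\ell$. Set
$$m=nt,\quad d=\frac m{\ell u},\quad n^+=n+\frac n\ell,\quad \varepsilon=U^{-\ell-23},\quad \tau=U^{-10},$$
$$G=\frac{U^2}{\varepsilon^2},\quad M=\frac{U^3}{\varepsilon^4},\quad p=\frac1{UM},\quad \lambda_0=\frac{(200\ell)^{-\ell}}{4\ell},\quad J=\Big\lceil\frac{\alpha_0\ln U}{\lambda_0n}\Big\rceil .$$
The number of locks $R$, also chosen later, satisfies $1\le R\le J/2$.

**Definition 1.** There are $J$ blocks of $G$ groups each. A topic is a pair $i=(g,v)$ of a group and a label $v\in\{0,1\}^t$. The first $R$ blocks are locks, and the topics in the other blocks are carriers.

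Each topic has a feature vector $f_i$ with $D=Rd+1$ coordinates: $d$ *checks* for each lock, and one *payload* with index $0$. Each lock group $g$ has independent standard Gaussian arrays $B_g\in\mathbb R^{d\times t}$ and $\xi_g\in\mathbb R^t$.

- A lock topic $(g,v)$ has $B_gv$ on the checks of its own lock and $\langle\xi_g,v\rangle$ on the payload.
- A carrier $i$ has a *value* $c_i$ with $|c_i|\le t+1$, and has $\tau c_i$ on the payload.

All other features are zero. Topic $i=(g,v)$ gives probability $\frac12-p$ to a *tag* word for $g$ and probability $p$ to its own anchor word. For each coordinate $j$ it gives probability $(1\pm\varepsilon f_i(j))/(4D)$ to two words $j^\pm$.

These choices give
$$U^{\ell d}=2^m,\qquad \alpha_0,m,J,D\le U^{1/10},\qquad UM\le L,\qquad k,V\le K\le2^{3t}.\tag{2}$$
In particular $2^{m/\ell}\ge K^{n/(3\ell)}$.

Probabilities of order $e^{-\Omega(U)}$ are far below $2^{-m}$. We call them *negligible* and drop them. Thus we may assume that all Gaussian entries are at most $\sqrt U$ in absolute value. Then $|f_i(j)|\le U$, and the topics are valid distributions.

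Call a lock *crowded* if it has $n$ atoms in distinct groups with $\gamma_a\ge1/U$. Call it *overfull* if at least $n^+$ of its groups have total $\gamma$-mass at least $\varepsilon/(2U)$. Different locks are independent.

**Proposition 1.** There are a constant $C_1=C_1(\ell)\ge1$ and a number $q\ge e^{-C_1n}$, not depending on $R$, such that a lock is crowded with probability at least $q$ and overfull with probability at most $4^{-n}q$.

### 4.3 Decoding with unlimited time

For a word distribution $\theta$, put
$$h_g(\theta)=\frac{\theta(\text{tag }g)}{1/2-p},\qquad f_j(\theta)=\frac{2D}{\varepsilon}\big(\theta(j^+)-\theta(j^-)\big).$$
For $\theta=Oh$ these are the weight of group $g$ and the mean feature $\sum_ih_if_i(j)$. Let $\hat h_g$ and $\hat f_j$ be their values at the document's empirical distribution, and let $S=\{g:\hat h_g\ge\varepsilon\}$.

The document is *light* if $S$ has at most $n^+$ groups in each lock and $\sum_{g\notin S}\hat h_g\le U^2\varepsilon$.

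A *labeling* $\mathbf v$ assigns a label $v_g$ to each lock group in $S$. Put $F(\mathbf v)=\sum_g\hat h_gf_{(g,v_g)}$, summed over these groups. The labeling is *consistent* if $|F_j(\mathbf v)-\hat f_j|\le U^4\varepsilon$ for every check $j$.

**Proposition 2.** Outside an event of probability $O(1/U)$ over the model and the document, the following hold.

1. If no lock is overfull, the document is light.
2. If the document is light, it has a consistent labeling, and every consistent $\mathbf v$ satisfies
$$\Big|\frac{\hat f_0-F_0(\mathbf v)}\tau-\sum_{\text{carriers }i}h_ic_i\Big|\le U^{-3}.$$

### 4.4 Decoding with limited time

For lower bounds we give the algorithm a *Poisson document*. In it, atom $a$ independently emits $\mathrm{Poisson}(2Mw_a)$ words from its topic. Except with negligible probability, shuffling and truncating it yields an ordinary document.

An *environment* specifies the weights and groups of all atoms and the number of anchor words each emits. It is *hard* if some lock has $n$ atoms in distinct groups that have $w_a\ge U^{-2}$ and emit no anchor. Designate such atoms by a fixed rule. Their labels remain uniform.

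We have $\Gamma\le U$ except with negligible probability. Given the weights and groups, the locks independently emit no anchor, each with probability at least $e^{-2Mp}\ge\frac12$. Hence
$$\Pr[\text{the environment is not hard}]\le e^{-Rq/2}.\tag{3}$$

Write $\mathrm{doc}(Y)$ for the Poisson document whose two payload words are generated with $Y$ in place of $\sum_{\text{carriers}}h_ic_i$.

**Proposition 3.** Fix a hard environment, the labels of the undesignated lock atoms, and the anchor words emitted. Let $Y_0,Y_1\in[-U,U]$ be independent of the remaining randomness, with
$$|\mathbb Ee^{\mathrm i\omega Y_0}-\mathbb Ee^{\mathrm i\omega Y_1}|\le\zeta\quad\text{for all }|\omega|\le U^{-7}.$$
Then every circuit of size $2^{m/\ell}$, given all the Gaussian arrays, distinguishes $\mathrm{doc}(Y_0)$ from $\mathrm{doc}(Y_1)$ with advantage at most $3U^4\zeta+2^{-m/\ell}$.

### 4.5 Computational complexity analysis

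A predictor receives the true parameters and the test document. It can therefore simulate a training corpus for itself. Risks are averaged over the random model.

**Theorem 1.** Under Assumption 1 there are $c,C>0$ such that the following holds. Let $(\log K)^C\le L\le K$ and $1\le\alpha_0\le L^c$. There is a random sLDA model with
$$k,V\le K,\qquad M\le L,\qquad \alpha_i=\alpha_0/k,\qquad \eta\in\{0,\pm1\}^k,$$
in which every topic has an anchor word of probability at least $1/L$, with the following property.

(a) The Bayes risk is $o(\mathrm{Var}\,y)$. Every predictor of size $K^{c\log(\alpha_0\log L)}$ has risk at least $(1-o(1))\mathrm{Var}\,y$.

For $\alpha_0=1$ there is also such a model with the following property.

(b) Every predictor of size $K^{c\log L}$ exceeds the Bayes risk by at least $1/L$.

The proof takes the carrier values as the regression coefficients. Proposition 2 then recovers $y$. Proposition 3 shows that an efficient predictor does not notice when $y$ is removed from the document. Appendix A gives the details.

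**Remark 1.** The anchors give $\sigma_k(O)\ge1/L$, so these models are within the scope of the spectral algorithms of [4]. Yet for noiseless responses the best predictive $R^2$ is $1-o(1)$, while the best in polynomial time is $o(1)$. This holds already for $\alpha_0=1$ and $L=(\log K)^C$.

**Remark 2.** The model of [2] regresses on the empirical topic frequencies $\bar z$. Since $\mathbb E(\eta^\top\bar z-\eta^\top h)^2\le1/M=o(\mathrm{Var}\,y)$, part (a) holds there too.

## 5 Hardness of Learning with Arbitrary Topics

### 5.1 Two models with matching moments

Take $L=K$, and let all carriers share a single anchor word. Lock topics keep their own anchors. Choose a set $\mathcal C$ of carrier groups whose Dirichlet parameters sum to some $\alpha_{\mathcal C}\in[u^{-1/2},2u^{-1/2}]$. Carriers outside $\mathcal C$ have value zero.

For $b\in\{0,1\}$, define the value of a carrier $(g,v)$ with $g\in\mathcal C$ as follows. Append one bit to $v$ to make its parity $b$, and take the Hamming weight. Let $P_b$ be the resulting law of a document. The two models use the same Gaussian arrays. Their carrier values on $\mathcal C$ have opposite parities but the same first $t$ moments.

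### 5.2 Computational complexity analysis

We allow two kinds of hypothesis. A *bag-of-words sampler* is a circuit that outputs a random word distribution $\theta$, from which the $M$ words are drawn independently. This covers LDA with any number of topics, as well as correlated and neural topic models. An *evaluator* [11] is a circuit that outputs the probability of a given document.

**Theorem 2.** Under Assumption 1 there are $c,C>0$ such that the following holds for $C\le\alpha_0\le K^c$. There is a random pair $(P_0,P_1)$ of LDA models with $k,V,M\le K$ and $\alpha_i=\alpha_0/k$ such that:

(a) With probability $1-o(1)$, their total variation distance is at least $1/K$. If $\alpha_0\ge(\log K)^C$, it is $1-o(1)$.

(b) Given both models and a corpus from $P_b$ for a uniform $b$, every circuit of size $K^{c\log\alpha_0}$ finds $b$ with probability at most $\frac12+o(1)$.

(c) No circuit of that size learns all LDA models of these dimensions to total variation error $K^{-C}$ with probability $2/3$. This holds for bag-of-words samplers and for evaluators.

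Part (b) follows from Proposition 3 and the matching moments. For part (c), we show that a good sampler exposes the lock labels through its anchor probabilities, and so reveals $b$. Appendix B gives the details.

**Remark 3.** These bounds are superpolynomial whenever $\alpha_0\to\infty$, however slowly. So the conditioning assumption of [3, 4] cannot simply be dropped, even if one gives up on recovering the topics.

## 6 Complementary Algorithms

The following results are unconditional and allow arbitrary topics and priors with $\alpha_0\ge1$. They are proved in Appendix C.

**Proposition 4.** Given an sLDA model with $\|\eta\|_\infty\le1$, one can predict within $\Delta$ of the Bayes risk in time $\mathrm{poly}(V)\,(kM)^{O(\alpha_0\log(2M)+\log(1/\Delta))}$.

**Proposition 5.** Given two LDA models with the same $\alpha_0$ at total variation distance at least $\Delta$, one can decide which generated a corpus, with probability $0.99$. The time and the number of documents are $\mathrm{poly}(k,V,1/\Delta)\,(eM)^{O(\alpha_0)}$.

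By Proposition 4 and Theorem 1(b), prediction to excess risk $1/L$ at $\alpha_0=1$ has complexity $K^{\Theta(\log L)}$. By Proposition 5 and Theorem 2, model comparison takes polynomial time exactly when the concentration is bounded.

## 7 Conclusions and Discussions

Under Assumption 1, recovering the parameters of sLDA does not make prediction tractable. LDA with arbitrary topics and unbounded concentration is also hard to learn. Both barriers occur on data drawn from the model.

Three questions remain. The exponent for model comparison lies between $\log\alpha_0$ and $\alpha_0$. Theorem 2(c) does not cover hypotheses that only emit $M$-word documents, without exposing a word distribution or a probability. Finally, our construction needs $\alpha_i\to0$ and says nothing about a fixed $\alpha_i$.

## Appendix A. Proof of Theorem 1

### A.1 Crowded and overfull locks

*Proof of Proposition 1.* Put $\lambda=(\alpha_0/J)\ln U$. Since $J\ge2$, we have $\lambda_0n/2\le\lambda\le\lambda_0n$.

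The number of atoms in a lock with $\gamma_a\ge1/U$ is Poisson with mean in $[\lambda/2,\lambda]$. Any $n$ atoms fall in distinct groups with probability at least $1/2$. So we may take
$$q=\tfrac12e^{-\lambda}(\lambda/2)^n/n!\ \ge\ \tfrac12e^{-n}(\lambda_0/4)^n.$$

The group masses are independent $\mathrm{Gamma}(a)$ variables with $a=\alpha_0/(JG)\le1$. Such a variable exceeds $x<1$ with probability at most $2a(1+\ln(1/x))$. At $x=\varepsilon/(2U)$ this is at most $4\ell\lambda/G$. Hence a lock is overfull with probability at most $(4\ell\lambda)^{n^+}/n^+!$. The ratio of this bound to $q$ is at most
$$2e^{\lambda}(8\ell)^n(4\ell\lambda/n)^{n/\ell}\le2(8e/200)^n\le4^{-n}.\qquad\square$$

### A.2 Decoding accuracy

Call a document *accurate* for $\theta$ if the frequency of each word, and the total frequency of tags, is within $\varepsilon^2/U$ of its probability. By Hoeffding's inequality, a document drawn from $\theta$ is inaccurate with negligible probability. Since $|S|\le3/\varepsilon$, accuracy gives
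$$|\hat f_j-f_j(\theta)|\le\varepsilon,\qquad \sum_{g\in S}|\hat h_g-h_g(\theta)|\le\frac{9\varepsilon}U,\qquad \Big|\sum_{g\notin S}(\hat h_g-h_g(\theta))\Big|\le\varepsilon.\tag{4}$$

The next lemma is stated for an arbitrary $\theta$ because Appendix B applies it to a hypothesis. For lock topics $i$, put $x_i=\theta(\text{anchor }i)/p$. With sums over lock groups and lock topics, define
$$\Xi(\theta)=\sum_g\Big(h_g(\theta)-\sum_vx_{(g,v)}\Big)^2+\sum_{\text{checks }j}\Big(f_j(\theta)-\sum_ix_if_i(j)\Big)^2,$$
$$Z(\theta)=\sum_g\sum_{v\ne v'}x_{(g,v)}x_{(g,v')}.$$
Let $\mathbf v(\theta)$ choose in each group the label with the largest $x_{(g,v)}$.

**Lemma 1.** Suppose $\Xi(\theta)\le\varepsilon^4/(JG)$ and $Z(\theta)\le\varepsilon^2$. If a document is light and accurate for $\theta$, then
$$\Big\|F(\mathbf v(\theta))-\sum_ix_if_i\Big\|_\infty\le2U^3\varepsilon,$$
and $\mathbf v(\theta)$ is consistent.

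*Proof.* Write $x_g=\sum_vx_{(g,v)}$. Cauchy–Schwarz gives $\sum_g|x_g-h_g(\theta)|\le\varepsilon^2$. By (4) and lightness, the groups outside $S$ have total $x$-mass at most $U^2\varepsilon+2\varepsilon$.

For $g\in S$ we have $x_g\ge\varepsilon/2$. The contribution of $g$ to $Z$ is at least $x_g(x_g-\max_vx_{(g,v)})$. So the unchosen labels of these groups have total mass at most $2\varepsilon$.

Therefore $x$ is within $2U^2\varepsilon$ in $\ell_1$ of the coefficient vector that defines $F(\mathbf v(\theta))$. The first claim follows from $|f_i(j)|\le U$. On each check, the remaining discrepancy from $\hat f_j$ is at most $\varepsilon+\varepsilon^2$, which gives consistency. $\square$

*Proof of Proposition 2.* Take $\theta=Oh$, so that $x_i=h_i$ and $\Xi=0$. Two distinct atoms share a group with probability at most $1/G$. Hence
$$\sum_g\sum_{v\ne v'}h_{(g,v)}h_{(g,v')}\le\varepsilon^2\tag{5}$$
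except with probability $U^{-2}$. Here the sum may run over all groups.

The groups with $h_g\le2\varepsilon$ have expected total weight at most $\Pr[\mathrm{Beta}(1,\alpha_0)\le2\varepsilon]\le2\alpha_0\varepsilon$. So this weight is at most $U^2\varepsilon/2$ except with probability $1/U$. Also $\Pr[\Gamma<1/U]\le1/U$.

Exclude these events and inaccuracy. Every $g\in S$ then has $\gamma$-mass at least $\varepsilon/(2U)$, and every $g\notin S$ has $h_g\le2\varepsilon$. With (4) this proves claim 1. For a light document, Lemma 1 shows that $\mathbf v^*=\mathbf v(\theta)$ is consistent.

Now condition on $h$ and the tag counts. They determine $S$, lightness and $\mathbf v^*$, and they are independent of the Gaussian arrays. Suppose the document is light.

Fix a lock and a labeling of it that differs from $\mathbf v^*$ on a group with $\hat h_g\ge U^{-16}$. The $d$ coordinates of $\sum_g\hat h_gB_g(v_g-v_g^*)$ are independent Gaussians with standard deviation at least $U^{-16}$. If both labelings are consistent, all these coordinates are at most $2U^4\varepsilon$ in absolute value. This has probability at most $(U^{21}\varepsilon)^d=U^{-(\ell+2)d}$.

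Each lock has at most $2^{tn^+}=U^{(\ell+1)d}$ labelings. So, except with probability $RU^{-d}\le1/U$, every consistent $\mathbf v$ agrees with $\mathbf v^*$ wherever $\hat h_g\ge U^{-16}$. Then
$$|F_0(\mathbf v)-F_0(\mathbf v^*)|\le Rn^+\cdot U^{-16}\cdot2U\le U^{-14}.$$
Lemma 1 and (4) give $|\hat f_0-F_0(\mathbf v^*)-\tau\sum h_ic_i|\le U^4\varepsilon$. Adding the two bounds and dividing by $\tau$ proves claim 2. $\square$

### A.3 Reduction from subset sum

We use the following consequence of Poisson summation. A Gaussian with standard deviation $\Omega(U)$ is uniform modulo $1$ or $2$, up to negligible error. Its conditional law given the residue is a discrete Gaussian, which can be sampled efficiently.

*Proof of Proposition 3.* Suppose a circuit has larger advantage. By averaging, fix the Gaussian arrays outside the designated groups. Also fix all word counts except those of the payload and of the designated lock's checks.

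Concatenate the designated labels into a uniform $v\in\{0,1\}^m$. Concatenate their arrays into $B\in\mathbb R^{d\times m}$ and $\xi\in\mathbb R^m$. Let $w_i\ge U^{-2}$ denote the weight of the atom that owns bit $i$. The designated atoms contribute $\sum_iw_iB_{ji}v_i$ to check $j$ and $\sum_iw_i\xi_iv_i$ to the payload. The other lock atoms contribute fixed affine functions of $B$ and $\xi$.

Let $X$ consist of $B$ and the counts of the designated checks. Then $\xi$ is independent of $(X,v)$. In this proof the constants in $O(\cdot)$ do not depend on $\ell$.

*Step 1: the circuit detects a high frequency.* For $|z|\le2U$, let $A(X,\xi,z)$ be the acceptance probability when $\sum_iw_i\xi_iv_i+\tau Y$ is replaced by $z$. Since $z$ enters only through two Poisson means, $A$ is $M$-Lipschitz in $z$. Extend it by reflection to period $8U$. Its Fourier coefficients $\hat A(X,\xi,\omega)$, for $\omega\in\frac\pi{4U}\mathbb Z$, have modulus at most one.

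The Fejér mean of order $N_0=(MU2^{m/\ell})^2$ approximates $A$ uniformly within $2^{-m/\ell}/4$. The advantage is therefore at most
$$\tfrac12\,2^{-m/\ell}+\sum_\omega\big|\mathbb Ee^{\mathrm i\omega\tau Y_0}-\mathbb Ee^{\mathrm i\omega\tau Y_1}\big|\cdot\Big|\mathbb E\,\hat A(X,\xi,\omega)e^{\mathrm i\omega\sum_iw_i\xi_iv_i}\Big|,$$
where the sum has at most $2N_0+1$ terms. The terms with $|\omega|\le U^3$ contribute at most $3U^4\zeta$. So for some $|\omega|>U^3$, the last factor is at least
$$\rho=2^{-m/\ell}/(12N_0)=2^{-O(m/\ell)}.$$
Here we used $MU\le2^{3t}$ and $t\le m/\ell$.

*Step 2: recovering $v$ from $X$.* Write $\omega w_i\xi_i/\pi\equiv\beta_i+\vartheta_i\pmod 2$, with $\beta_i\in\{0,1\}$ and $\vartheta_i\in[0,1)$. Since $|\omega|w_i\ge U$, the pair $(\beta,\vartheta)$ is uniform up to negligible error. Moreover,
$$e^{\mathrm i\omega\sum_iw_i\xi_iv_i}=(-1)^{\langle\beta,v\rangle}e^{\mathrm i\pi\langle\vartheta,v\rangle}.$$

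Define a randomized function $\Psi_{X,\vartheta}(\beta)$ as follows. Sample $\xi$ given $(\beta,\vartheta)$, and sample $z$ uniformly over one period. Generate the payload counts at the reflected value of $z$, run the circuit, and multiply its output by $e^{-\mathrm i\omega z}$. This requires no knowledge of $v$. Given $\xi$, its mean is $\hat A(X,\xi,\omega)$.

By Step 1, with probability at least $\rho/3$ over $(X,v,\vartheta)$,
$$\big|\mathbb E_\beta\Psi_{X,\vartheta}(\beta)(-1)^{\langle\beta,v\rangle}\big|\ge\rho/2.$$
Draw $\vartheta$, run the Goldreich–Levin algorithm, and output a random member of the list. This is a circuit of size $2^{O(m/\ell)}$ that finds $v$ from $X$ with probability $\rho_1=2^{-O(m/\ell)}$.

*Step 3: producing $X$ from a subset sum.* Write each $a_i$ in base $Q=U^\ell$, with digits $a_{ji}$ for $j\le d$. This is possible because $Q^d=2^m$. Draw $r_{ji}$ uniformly from $[0,1)$. Sample the Gaussian $B_{ji}$ conditionally on
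$$U^3w_iB_{ji}\equiv(a_{ji}+r_{ji})/Q\pmod 1.$$
The right side is uniform, so $B$ has the correct law up to negligible error. The designated contribution to check $j$ equals
$$U^{-3}\Big(\sum_iv_i\lfloor U^3w_iB_{ji}\rfloor+\frac1Q\sum_iv_ia_{ji}+\frac1Q\sum_iv_ir_{ji}\Big).$$

We guess these three sums.

- The first is an integer of absolute value at most $U^4$.
- The second is determined by the given subset sum and the carries, each of which lies in $\{0,\dots,m\}$.
- The third lies in $[0,m]$, and we guess it to within $U^{-22}$.

There are at most $U^{27}$ choices per check. So all guesses are right with probability at least $U^{-27d}=2^{-27m/\ell}$. In that case each check is known to within $\varepsilon/U^2$.

Generate the $2d$ counts from the guessed Poisson means $\nu'$ in place of the true means $\nu$. For right guesses, each count has $(\nu-\nu')^2/\nu'\le M\varepsilon^4U^{-4}=1/U$. Under the guessed law, the likelihood ratio has second moment $\exp(\sum(\nu-\nu')^2/\nu')\le2$. By Cauchy–Schwarz, Step 2 still succeeds with probability at least $\rho_1^2/2$.

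We have recovered $v$ with size $2^{O(m/\ell)}$ and probability $2^{-O(m/\ell)}$. For large $\ell$ this contradicts Assumption 1. $\square$

### A.4 Completing the proof

Give the carrier $(g,v)$ the value $c_{(g,v)}=(-1)^{v_1}$. Let $\eta_i=c_i$ on carriers and $\eta_i=0$ on locks. Given the weights and groups, $y$ is a sum of carrier weights with independent signs. By (1),
$$s^2:=\mathrm{Var}\,y=\frac{1-R/J}{\alpha_0+1},\qquad\mathbb Ey^4\le24s^4.$$
Hence $\mathbb E[y^21_E]\le5s^2\sqrt{\Pr E}$ for every event $E$.

On a light document, predict with the estimate of Proposition 2, clipped to $[-1,1]$. Predict zero if the document is not light or has no consistent labeling. This gives
$$\text{Bayes risk}\le\mathbb E[y^2\,1_{\text{some lock is overfull}}]+O(1/U).\tag{6}$$

Now take a predictor of size $2^{m/(2\ell)}$. We may clip it to $[-1,1]$. Let $H$ be the event that the environment is hard and no anchor word is emitted.

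Condition on such an environment and on the undesignated labels, which fixes $y$. Apply Proposition 3 with $Y_0=0$, $Y_1=y$ and $\zeta=U^{-7}$, to the circuit that accepts with probability $(\hat y-y)^2/4$. Replacing the document by $\mathrm{doc}(0)$ changes the conditional risk by at most $16U^{-3}$.

Given an environment in $H$, $\mathrm{doc}(0)$ is independent of the carrier signs. So its prediction is uncorrelated with $y$, and
$$\text{risk}\ge\mathbb E[y^21_H]-16U^{-3}.\tag{7}$$

*Part (a).* Let $n$ be the largest multiple of $\ell$ with $e^{(C_1+1)n}\le\alpha_0\ln U$, and let $R=\lceil2^n/q\rceil$. Then $R\le J/2$ and $n=\Theta(\log(\alpha_0\log L))$ tends to infinity.

Some lock is overfull with probability at most $2^{1-n}$. By (3), $\Pr[H^c]\le e^{-2^{n-1}}+2/U$. Also $1/U=o(s^2)$. Now (6) and (7) give the two risk bounds, and (2) gives the size bound.

*Part (b).* Let $\alpha_0=1$ and $R=1$. Let $n=\Theta(\log L)$ be the largest multiple of $\ell$ with $e^{C_1n}\le\sqrt U$. Then $J\ge2$ and $q\ge U^{-1/2}$.

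Independently of the lock, some carrier atom has $\gamma_a\ge1$ with probability at least $0.1$. We have $\Gamma>\ln U$ with probability $1/U$, and an anchor appears with probability at most $2/U$. Therefore
$$\mathbb E[y^21_H]\ge\frac{0.1q-3/U}{\ln^2U}.$$
By (6), the Bayes risk is at most $4^{-n}q+O(1/U)$. Since $4^n$ is a positive power of $U$, (7) gives an excess risk of at least $1/U\ge1/L$. $\square$

## Appendix B. Proof of Theorem 2

Let $n=\Theta(\log\alpha_0)$ be the largest multiple of $\ell$ with $e^{(C_1+1)n}\le\alpha_0$, and let $R=\lceil2m/q\rceil$. Since $L=K$, we have $t\le11\ell u$. So $R\le J/2$ once $\alpha_0\ge C$. The proofs of Propositions 1–3 did not use distinct anchors on carriers.

### B.1 Statistical distance

Let $g^*$ be the group in $\mathcal C$ with the largest $\hat h_g$. Call a document *readable* if it is light and
$$\hat h_{g^*}\ge\tfrac12U^{-2},\qquad\sum_{g\in\mathcal C\setminus\{g^*\}}\hat h_g\le\frac{\hat h_{g^*}}{10t}.$$
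Readability depends only on the tags. So its probability $r$ depends neither on $b$ nor on the Gaussian arrays.

With probability $1-o(1)$, some atom in $\mathcal C$ has $\gamma_a\ge1/U$. With probability at least $(20t)^{-\alpha_{\mathcal C}}=1-o(1)$, one atom carries a $1-1/(20t)$ fraction of the mass of $\mathcal C$. Independently of these events, no lock is overfull with probability at least $\exp(-8m4^{-n})$. By Proposition 2 and (4),
$$r\ge(1-o(1))\exp(-8m4^{-n})-O(1/U)\ge U^{-1/4}.$$
If $\alpha_0\ge(\log K)^C$, then $m4^{-n}\to0$ and $r\to1$.

A consistent labeling $\mathbf v$ of a readable document *decodes* to the parity of the integer nearest to $(\hat f_0-F_0(\mathbf v))/(\tau\hat h_{g^*})$. Outside an event of probability $O(1/U)$, Proposition 2, (4) and (5) apply. They place this number within $(t+1)/(10t)+o(1)<\frac12$ of the value of the heaviest topic in $g^*$. That value has parity $b$.

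Let $E_b$ be the set of readable documents that have a consistent labeling, with every consistent labeling decoding to $b$. The sets $E_0$ and $E_1$ are disjoint. By Markov's inequality, with probability $1-o(1)$ over the models,
$$P_b(\text{readable but not in }E_b)\le U^{-1/2}\quad\text{for both }b.\tag{8}$$
The total variation distance is then at least $r-2U^{-1/2}$. This proves (a).

### B.2 Indistinguishability

Condition on a hard environment. Carriers share their anchor, so their labels affect the document only through $Y_b=\sum_{a}w_ac_a$, summed over the atoms in $\mathcal C$. The values $c_a$ are independent, with characteristic function
$$\Big(\frac{1+e^{\mathrm i\omega}}2\Big)^{t+1}+(-1)^b\Big(\frac{1-e^{\mathrm i\omega}}2\Big)^{t+1}.$$
Telescoping over the atoms gives
$$|\mathbb Ee^{\mathrm i\omega Y_0}-\mathbb Ee^{\mathrm i\omega Y_1}|\le\sum_a|\omega w_a|^{t+1}\le|\omega|^{t+1}.$$

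Proposition 3 therefore applies with $\zeta=U^{-7(t+1)}$. Since $u\ge n$, we have $3U^4\zeta\le2^{-m}$. By (3), the environment fails to be hard with probability at most $e^{-m}$. So the advantage on one document is at most $3\cdot2^{-m/\ell}$.

A circuit of size $2^{m/(2\ell)}$ reads at most that many documents. Change them from $P_0$ to $P_1$ one at a time, simulating the others from the known parameters. The total advantage is at most $3\cdot2^{-m/(2\ell)}$. By (2), this proves (b).

### B.3 Completing the proof

We turn a learner into a circuit that contradicts (b). The size grows by a factor $K^{O(1)}$, which is absorbed by decreasing $c$ and increasing $C$. We may assume (8).

*Samplers.* Suppose the hypothesis is within $K^{-C}$ of $P_b$. The functions $\Xi$ and $Z$ are quadratic forms in $\theta$. They are nonnegative on word distributions and have coefficients at most $K^{O(1)}$. Their expectations are determined by $\mathbb E[\theta\otimes\theta]$, which is the law of the first two words.

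Under $P_b$ we have $\mathbb E\,\Xi=0$ and $\mathbb EZ\le1/G$. Under the hypothesis these expectations increase by at most $K^{O(1)-C}$. For large $C$, a sampled $\theta$ therefore satisfies the conditions of Lemma 1 with probability $1-O(U^{-2})$.

Sample $\theta$ and then a document from it. If the document is readable and $\mathbf v(\theta)$ is consistent, output the decoded bit. No search is needed, because $\mathbf v(\theta)$ is read from the anchor probabilities of $\theta$.

The law of this document is within $K^{-C}$ of $P_b$. By Lemma 1 and (8), a trial outputs $b$ with probability at least $r-2U^{-1/2}$. It outputs $1-b$ with probability at most $2U^{-1/2}$. So the first output in $U$ trials is $b$ with probability $1-o(1)$. We thus find $b$ with probability at least $2/3-o(1)$, contradicting (b).

*Evaluators.* Run the learner on simulated corpora from both models, obtaining $\hat P_0$ and $\hat P_1$. Both runs succeed with probability at least $1/3$. In that case the set $E=\{\hat P_1>\hat P_0\}$ satisfies $P_1(E)-P_0(E)\ge1/K-4K^{-C}$.

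Estimate $P_0(E)$, $P_1(E)$ and $P_b(E)$, each from $K^3$ documents. If the first two estimates differ by at least $1/(2K)$, output the index of the one closer to the third. Otherwise guess at random. This finds $b$ with probability at least $2/3-o(1)$, again contradicting (b). $\square$

## Appendix C. Proofs for the Algorithms

### C.1 Proof of Proposition 4

The number of distinct topics used by a document is at most the number of tables in the Chinese restaurant process. That number is a sum of independent Bernoulli variables with mean $O(\alpha_0\log(2M))$. Choose $s=O(\alpha_0\log(2M)+\log(1/\Delta))$ so that the event $E$ of using at most $s$ topics has probability at least $1-\Delta/4$.

A topic sequence with counts $(n_i)$ has prior probability $\prod_i(\alpha_i)_{n_i}/(\alpha_0)_M$, where $(\cdot)_j$ is the rising factorial. For each set of at most $s$ topics, dynamic programming over count vectors gives the joint probability of the document and the counts. Given both, the mean of $y$ is $\sum_i\eta_i(\alpha_i+n_i)/(\alpha_0+M)$.

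We can therefore compute $\mathbb E[y\mid\text{document},E]$ in the stated time, taking it to be zero where undefined. This predictor is optimal on $E$ and loses at most $4\Pr[E^c]$ elsewhere. $\square$

### C.2 Proof of Proposition 5

Identify a bag of words with a monomial in $z\in\mathbb R^V$, and a signed measure on bags with a formal power series. Multiplication then corresponds to the union of independent bags.

For model $b$, let $T_{b,j}=\sum_i(\alpha_i/\alpha_0)\langle\mu_i,z\rangle^j$ be the law of $j$ words from a single random topic. The Markov–Krein identity [24] reads
$$\Phi_b:=\mathbb E(1-\langle Oh,z\rangle)^{-\alpha_0}=\exp\Big(\alpha_0\sum_{j\ge1}T_{b,j}/j\Big).$$
The degree-$j$ part of $\Phi_b$ is $(\alpha_0)_j/j!$ times the law of a $j$-word document. The degree-$j$ part of $1/\Phi_b$ is the same, except that the document is generated table by table and weighted by $(-1)^{\#\text{tables}}$. For $j\le M$ the factor is at most $(eM)^{\alpha_0}$.

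Let $\partial$ multiply the degree-$j$ part by $j$. It is a derivation, so $\partial\Phi_b=\alpha_0\Phi_b\sum_jT_{b,j}$. Hence
$$\frac{\partial\Phi_b-\alpha_0\Phi_b\sum_jT_{0,j}}{\Phi_1}=\begin{cases}0,&b=0,\\ \alpha_0\sum_j(T_{1,j}-T_{0,j}),&b=1.\end{cases}\tag{9}$$

The degree-$M$ part of the left side is a sum of $O(M^2)$ terms. Each term is a known coefficient, at most $(M+\alpha_0)(eM)^{2\alpha_0}$, times the signed law of a union. The union consists of a prefix of an observed document, at most one simulated table, and a simulated signed document. So we can estimate without bias the mass that (9) assigns to the efficiently decidable set $\{T_{1,M}>T_{0,M}\}$.

Coupling the at most $M$ tables of a document shows that $\Delta\le M\,d_{\rm TV}(T_{0,M},T_{1,M})$; compare [9]. The estimated mass is thus $0$ when $b=0$ and at least $\Delta/M$ when $b=1$. Hoeffding's inequality completes the proof. $\square$
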